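# A Moment Proof for Efficient Grasping and Fixturing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $U$ be a set of $n$ points in $\mathbb{R}^d$, $d\ge2$, let $L$ be a ball centered at the origin or a polytope with the origin in its interior, and let $c>d$. Teichmann and Mishra showed how to select at most $4cd\ln c$ points of $U$ whose convex hull contains as large a multiple of $L$ as the hull of any $c$ points does. We give a simpler algorithm and proof. Every iteration reweights, no sample is discarded, and no $\varepsilon$-net theorem is used. The probabilistic analysis consists of one bound on a high moment of the total weight, followed by Markov's inequality. The output is always correct. For points in general position, the same geometric subroutines give the same expected running times. For a ball with $d\le3$, our bound shows a logarithmic factor that their analysis also incurs but their displayed formula omits.

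## 1 Introduction

A robot hand holds a rigid object by pressing on it with several fingers. Given $n$ admissible contact points, we want to use few of them and still resist large disturbances. Teichmann and Mishra [TM00] reduced this task to covering a convex set and solved it approximately. This paper gives a short proof of their main result, Theorem 4.1 of [TM00].

### 1.1 Grasps and Wrenches

A frictionless finger pushing with unit force at a point $p$ with inward normal $\nu$ exerts the *wrench* $(\nu,\,p\times\nu)\in\mathbb{R}^6$. A grasp can be rated by the radius of the largest origin-centered ball inside the convex hull of its wrenches [KMY92]. Other measures put a polytope in place of the ball, and fixturing $k$ objects raises the dimension to $6k$ [TM00]. From here on the discussion is purely geometric.

### 1.2 Optimization Problems

Let $U\subset\mathbb{R}^d$ have $n$ points, where $d\ge2$. Let $L$ be compact and convex, with the origin in its interior. For $C\subseteq U$ put
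$$\rho(C)=\max\{\lambda:\lambda L\subseteq\operatorname{conv}C\}$$
if the origin is interior to $\operatorname{conv}C$, and $\rho(C)=0$ otherwise. There are two problems.

> **[MaxScale-L]:** Given an integer $c$ with $d<c\le n$, find $c$ points of $U$ that maximize $\rho$. Call the maximum $\rho^*(c)$.

> **[MinCover-L]:** Given $0<\rho_0\le\rho(U)$, find a smallest $C\subseteq U$ with $\rho(C)\ge\rho_0$. Call its size $c^*$.

The suffix **-B** means that $L$ is the unit ball, and **-P** that $L$ is a polytope with $\ell$ vertices. We find at most $4cd\ln c$ points with $\rho\ge\rho^*(c)$, and at most $4c^*d\ln c^*$ points with $\rho\ge\rho_0$. The running times are in Theorem 3.1 and Corollary 3.2.

Time is measured on a real RAM with unit-cost random numbers. As in [TM00], the time bounds assume that no $d+1$ points of $U$ lie on a hyperplane. This matters only to the geometric subroutines. We write $\gamma=1/\lfloor d/2\rfloor$, and inside $O(\cdot)$ we read $\log(n/c)$ as $\max\{1,\ln(n/c)\}$.

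### 1.3 Related Geometric Results

The underlying method is Clarkson's iterative reweighting for polytope covering [Cla93], which Brönnimann and Goodrich [BG95] extended to set systems of bounded VC-dimension. Short modern accounts appear in [HJ17, CH20]. In its randomized form, the proof has four parts:

1. A sampling theorem [HW87, CS89] shows that a half-space missed by the sample probably has weight below a threshold.
2. The algorithm tests this condition and discards the iterations that fail, so their number must be controlled.
3. The threshold bounds the total weight from above over the remaining iterations.
4. An optimal solution bounds the total weight from below.

Teichmann and Mishra follow this plan, for $d>2$ and $c>6$. They handle scaling by choosing the most restrictive facet and remembering the best sample. Another route solves the linear programming relaxation and rounds it, using a net theorem or a packing lemma [ERS05, AS23].

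We keep the reweighting, the choice of facet, the best sample, and part 4, which becomes our stopping rule. Parts 1–3 are replaced by Lemma 2.3 and Markov's inequality. There is no weight threshold, and we never need to know whether a particular sample is good.

The closest precedent is due to Brise and Gärtner [BrG09], who removed the test from Clarkson's linear programming algorithm by following the expected total weight. Their argument needs bounded combinatorial dimension, which $\rho$ lacks: deleting any vertex of a regular polygon centered at the origin lowers the inscribed radius.

The two ingredients of Lemma 2.3 are also known. Describing a half-space by $d$ sample points is standard in geometric sampling [CS89] and sample compression [LW86]. Dividing the indicator of an event by its probability is a device of PAC-Bayesian analysis [McA99], and [GLL+15] gives moment bounds for compressed samples. Our contribution is to read such an estimate as a moment of the total weight, so that it multiplies over the whole run. We have not seen this done before.

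Section 2 contains the algorithm and its analysis for any $L$. Section 3 specializes to balls and polytopes, and Section 4 concludes.

## 2 The Computational Framework

A *sample* is a sequence $q_1,\dots,q_s$ of points of $U$, with repetitions allowed and $s>d$. Let $R$ be the set of these points, and put
$$m=s-d,\qquad N=2\binom sd .$$

For every proper affine subspace $A$, fix a hyperplane $h(A)\supseteq A$ and an ordering of its two open sides. Each $d$-element set $I\subseteq\{1,\dots,s\}$ gives two *candidates*, the open sides of $h(\operatorname{aff}\{q_i:i\in I\})$. Counted with multiplicity, there are $N$ candidates.

A *witness* is a candidate $H$ that contains no point of $R$ and whose closure meets $\rho(R)L$. One always exists:

- If the origin is interior to $\operatorname{conv}R$, then $\rho(R)L$ touches a facet. Take the outer side of that facet's hyperplane.
- If $\operatorname{conv}R$ has interior points but the origin is not one of them, the origin lies on or beyond the hyperplane of some facet. Take its outer side.
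- If $R$ lies in a hyperplane, take a side of $h(\operatorname{aff}R)$ whose closure contains the origin.

In each case the facet, or $R$ itself, is affinely spanned by $d$ terms of the sample, so the half-space is a candidate. The subroutine FIND WITNESS returns $\rho(R)$ and any witness. The following observation is essentially Clarkson's.

**Lemma 2.1** *If $H$ is a witness for $R$ and $\rho(C)>\rho(R)$, then $C$ meets $H$.*

**Proof.** The set $\rho(R)L$ lies in the interior of $\rho(C)L$, and hence of $\operatorname{conv}C$. This interior therefore meets the closure of $H$, and so it meets $H$. Since the complement of $H$ is convex, it cannot contain $C$. □

Each $p\in U$ carries a counter $k_p$ and a weight $w_p=\beta^{k_p}$, where $\beta=11/10$. The total weight is $W=\sum_p w_p$.

```
FIND COVER(c, s)
Input:  Size c of the sets to compete with; sample size s.
Output: At most s points of U, with ρ at least ρ*(c).

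    if s ≥ n, return U
    t = 0; for all p ∈ U, let k_p = 0
    repeat
        t = t + 1
        Draw q_1, ..., q_s independently, with Pr[q_i = p] = w_p / W.
        FIND WITNESS H for R = {q_1, ..., q_s}.
        for all p ∈ U ∩ H, let k_p = k_p + 1
    until W < c β^(t/c)
    return the sample R with the largest ρ(R)
end{FIND COVER}.
```

Assume $s<n$ and $c\le n$, and let $T$ be the number of iterations. The stopping rule certifies the output, and it also bounds the number of updates.

**Lemma 2.2** *When the loop stops, the set returned has $\rho\ge\rho^*(c)$, and $\sum_{p\in U}k_p<nT/c$.*

**Proof.** Let $C\subseteq U$ have $c$ points and put $K=\sum_{p\in C}k_p$. By the inequality of arithmetic and geometric means,
$$c\,\beta^{K/c}\le\sum_{p\in C}w_p\le W<c\,\beta^{T/c}.$$
Thus $K<T$, and $C$ misses the witness of some iteration. By Lemma 2.1, the sample of that iteration has $\rho(R)\ge\rho(C)$. This proves the first claim. Averaging $K<T$ over all choices of $C$ proves the second. □

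It remains to see that the loop stops early. The next lemma is the only place where we examine the sample's distribution.

**Lemma 2.3** *Let $W$ and $W'$ be the total weight before and after an iteration. Conditioned on all earlier iterations,*
$$\mathbf E\big[(W'/W)^{10m}\big]\le N .$$

**Proof.** Let $\mu$ be the distribution of a draw in this iteration. Then $W'/W=1+\mu(H)/10$. The witness $H$ is a candidate containing no point of $R$, so
$$(W'/W)^{10m}\;\le\; e^{m\mu(H)}\;\le\;\frac1{(1-\mu(H))^{m}}\;\le\;\sum_{G}\frac{\mathbf 1[G\cap R=\emptyset]}{(1-\mu(G))^{m}},$$
where $G$ runs over the $N$ candidates.

Consider one term, with index set $I$, and condition on the draws $q_i$, $i\in I$. They determine $G$. They lie on its boundary, so they are not in $G$, and $\mu(G)<1$. The other $m$ draws all miss $G$ with probability $(1-\mu(G))^m$. Hence every term has expectation exactly $1$. □

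We use sample sizes for which
$$c\ln N\le0.94\,m. \tag{1}$$

**Lemma 2.4** *If (1) holds, then $\mathbf E\,T=O(c\log(n/c))$ and $\mathbf E\,T^2=O(c^2\log^2(n/c))$, with absolute constants.*

**Proof.** Imagine the loop running forever, and let $W_t$ be the total weight after $t$ iterations. Lemma 2.3 gives $\mathbf E\,W_t^{10m}\le n^{10m}N^t$. Put $t_0=1000\,c\ln(n/c)$. By Markov's inequality, (1), and $10\ln\beta>0.95$,
$$\Pr[T>t]\le\Pr\big[W_t\ge c\beta^{t/c}\big]\le\Big(\frac{n}{c\,\beta^{t/c}}\Big)^{10m}N^t\le\exp\Big(-\frac mc\cdot\frac{t-t_0}{100}\Big).$$
Condition (1) implies $m\ge c$. So for integers $t\ge t_0$ this is at most $e^{-(t-t_0)/100}$, and both bounds follow. □

We now check that **(1) holds for $s=\lfloor4ad\ln a\rfloor$ whenever $a>d$ is an integer and $c\le1.01a$.** The main theorem uses $a=c$, and the extra one percent serves only for **MinCover**.

Put $y=\ln a\ge\ln3>1.09$. Since $d!\ge2(d/e)^d$, we have $N\le(es/d)^d\le(4eay)^d$. Using $1+\ln y\le y$ and $d+1\le ad/2$, we obtain
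$$\ln N\le d\,(1.39+2y),\qquad m\ge4ady-1-d\ge ad\,(4y-\tfrac12).$$
For $y>1.09$ we have $1.39+2y\le0.93\,(4y-\frac12)$. Thus $a\ln N\le0.93\,m$, and (1) follows.

The guarantee on the output and the iteration count are now proved. What follows is the cost of carrying out the iterations. We use two standard data structures.

- *Alias tables* [Vos91]. A distribution on $j$ items can be preprocessed in $O(j)$ time so that each draw takes $O(1)$ time.
- *Half-space reporting* [AM95]. Fix $d\ge3$ and $\varepsilon>0$, and let $n\le M\le n^{\lfloor d/2\rfloor}$. After $O(M^{1+\varepsilon})$ preprocessing, the $j$ points of $U$ in a query half-space can be listed in $O(nM^{-\gamma}\log n+j)$ time. The case $d=2$ follows by embedding in $\mathbb{R}^3$.

**Lemma 2.5** *Let $s=\lfloor4ad\ln a\rfloor$ with $d<a\le c\le1.01a$. The expected time spent outside* FIND WITNESS *is $O(ncd\log(n/c))$. For fixed $d$ and $\delta>0$ it can be made $O(\Lambda+c^2\log c\,\log(n/c))$, where*
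$$\Lambda=n^{1+\delta}+(nc)^{1/(1+\gamma/(1+\delta))}.$$

**Proof.** For the first bound, scan $U$ and rebuild an alias table in every iteration.

For the second, use half-space reporting with $M=\max\{n,(nc)^{1/(1+\gamma)}\}$. This is admissible because $c\le n$ and $2/(1+\gamma)\le1/\gamma$. It also satisfies $ncM^{-\gamma}\le M$. We discard the at most $d$ reported points on the boundary of each witness. The other reported points number $\sum_pk_p$ in all, which has expectation $O(n\log n)$ by Lemmas 2.2 and 2.4. Preprocessing and queries therefore take expected time $O(M^{1+\varepsilon}+M\log^2n)$. This is $O(\Lambda)$ for small enough $\varepsilon$.

To draw samples, keep the points with $k_p=k$ in an array $A_k$. Incrementing a counter moves one point and updates $W$, in constant amortized time. In iteration $t$, build an alias table for the weights $|A_k|\beta^k$, $0\le k<t$. A draw selects an array from the table and then a uniform entry of that array. The total cost is $O(n+\sum_pk_p+T^2+Ts)$, with expectation
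$$O\big(n\log n+c^2\log^2(n/c)+c^2\log c\,\log(n/c)\big).$$
The middle term is $O(n)$ if $c\le n^{1/3}$, and is otherwise dominated by the last term. □

## 3 Particular Measures

We implement FIND WITNESS with the subroutines used in [TM00]. Gaussian elimination, in $O(d^2s)$ time, detects whether $R$ lies in a hyperplane. If it does, we read a hyperplane $h(\operatorname{aff}R)$ off the reduced echelon form, which depends only on $\operatorname{aff}R$. Assume from now on that $\operatorname{conv}R$ has interior points.

**MaxScale-B:**
Compute the facets of $\operatorname{conv}R$. Choose one whose hyperplane has the least signed distance from the origin, counted as positive when the origin is on the inner side. Its outer side is a witness, and $\rho(R)$ is the larger of that distance and $0$.

For fixed $d$, the hull takes $O(s\log s+s^{\lfloor d/2\rfloor})$ time [Cha93]. For variable $d$, the $f$ facets of a hull in general position can be listed in $O(sdf)$ time [AF92], and $f\le2s^{\lfloor d/2\rfloor}$ by the Upper Bound Theorem [MS71].

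**MaxScale-P:**
Let $z$ be interior to $\operatorname{conv}R$ and let $v\ne0$. By polarity, an optimal vertex $u$ of the linear program
$$\text{maximize }\langle u,v\rangle\quad\text{subject to }\langle u,p-z\rangle\le1\ \text{ for all }p\in R$$
gives a facet, with hyperplane $\langle u,x-z\rangle=1$. The ray from $z$ in direction $v$ leaves $\operatorname{conv}R$ through this facet, at the point $z+v/\langle u,v\rangle$.

First take $z$ to be the average of $R$ and, unless $z=0$, shoot toward the origin. This either shows that the origin is interior, or finds a facet with the origin on or beyond its hyperplane. In the latter case we have a witness and $\rho(R)=0$. In the former, shoot from the origin toward each of the $\ell$ vertices of $L$. The largest of the $\ell$ optimal values is $1/\rho(R)$, and the corresponding facet gives a witness.

The cost is $O(d^2s+Q(s,\ell))$. Here $Q(s,\ell)$ is any nondecreasing bound on the expected time to solve $\ell$ linear programs in $\mathbb{R}^d$ over the same set of at most $s$ constraints. Solving them separately gives $Q(s,\ell)=O(\ell d^2s+\ell e^{O(\sqrt{d\log d})})$; see [Gol95]. For fixed $d$ one may use batched queries [Cha96] instead.

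We collect these results in

**Theorem 3.1** *Let $2\le d<c\le n$ and $s=\lfloor4cd\ln c\rfloor$. Then* FIND COVER$(c,s)$ *stops with probability one, and it always returns at most $4cd\ln c$ points of $U$ with $\rho\ge\rho^*(c)$. If no $d+1$ points of $U$ lie on a hyperplane, its expected running time is as follows.*

*For fixed $d$ and any fixed $\delta>0$, with $\Lambda=n^{1+\delta}+(nc)^{1/(1+\gamma/(1+\delta))}$:*
$$\begin{aligned}
\text{ball, }d\ge4:\quad&O\big(\Lambda+c\log(n/c)\,(c\log c)^{\lfloor d/2\rfloor}\big),\\
\text{ball, }d\le3:\quad&O\big(\Lambda+c^2\log(n/c)\log^2c\big),\\
\text{polytope}:\quad&O\big(\Lambda+c\log(n/c)\,[\,c\log c+Q(s,\ell)\,]\big).
\end{aligned}$$

*For variable $d$:*
$$\begin{aligned}
\text{ball}:\quad&O\big(cd\log(n/c)\,[\,n+(4cd\ln c)^{\lfloor d/2\rfloor+1}\,]\big),\\
\text{polytope}:\quad&O\big(c\log(n/c)\,[\,nd+\ell cd^3\log c+\ell e^{O(\sqrt{d\log d})}\,]\big).
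\end{aligned}$$

**Proof.** If $s\ge n$, the output $U$ is correct. Otherwise (1) holds, so Lemma 2.4 gives termination and Lemma 2.2 gives correctness. Whether an iteration is executed is decided before it begins. The expected time in FIND WITNESS is therefore at most $\mathbf E\,T$ times the bound for one call. Add the cost from Lemma 2.5. □

These bounds match those of [TM00]. In particular, substituting for $Q(s,\ell)$ the estimate that they quote for batched queries gives their polytope bound term by term.

One qualification is needed for a ball with $d\le3$. Their analysis, like ours, charges $O(s\log s)$ for each hull, but their displayed formula drops the resulting factor $\log c$. We keep it, and do not prove the formula without it. The term containing this factor is absorbed by $n^{1+\delta}$ when $c\le\sqrt n$.

**Corollary 3.2** *Let $d\ge2$ and $0<\rho_0\le\rho(U)$, and let no $d+1$ points of $U$ lie on a hyperplane. For* **MinCover-B** *and* **MinCover-P**, *at most $4c^*d\ln c^*$ points with $\rho\ge\rho_0$ can be found within the bounds of Theorem 3.1 for $c=c^*$.*

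**Proof.** Start with $a=d+1\le c^*$. Run FIND COVER with $c=\lfloor1.01a\rfloor$ and $s=\lfloor4ad\ln a\rfloor$, and stop if the output has $\rho\ge\rho_0$. If it does not, Lemma 2.2 shows that $c^*>c$, and we repeat with $a=c+1$.

Throughout, $a\le c^*$. This bounds the size of the output and the cost of each call to FIND WITNESS. Since $a$ grows by a factor of at least $1.01$, the expected iteration counts sum to $O(c^*\log(n/c^*))$. The costs in Lemma 2.5 also sum geometrically, except for $n^{1+\delta}$. That term occurs $O(\log n)$ times, which we absorb by starting from a smaller $\delta$. □

### 3.1 Approximating the Radius

As observed in [TM00], a small loss in the radius avoids the hull computations. Fix $d$ and $0<\epsilon<1$. Project a grid on the surface of a cube onto the unit sphere, to get $\ell=O(\epsilon^{-(d-1)/2})$ points such that every unit vector is within $\sqrt{2\epsilon}$ of one of them. Their hull $P$ has support function between $1-\epsilon$ and $1$, so it lies between the balls of radii $1-\epsilon$ and $1$.

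Apply Theorem 3.1 with $L=P$. The hull of the output contains an origin-centered ball whose radius is at least $1-\epsilon$ times the optimum for $c$ points. The expected time is
$$O\big(\Lambda+\epsilon^{-(d-1)/2}c^2\log c\,\log(n/c)\big).$$

## 4 Concluding Remarks

The proof rests on two inequalities for the total weight. While some $c$ points beat every sample seen so far, the weight is at least $c\beta^{t/c}$. In every case, its moment of order $10m$ grows by a factor of at most $N$ per iteration. The results we cite serve only to execute the iterations quickly.

We chose $\beta=11/10$ so that one calculation covers all $c>d\ge2$. The constant $1000$ in the proof of Lemma 2.4 reflects that choice, and we have not tried to optimize it.
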